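# Channel-Only Bounds on Event Probabilities: Approximation Guarantees and Matching NP-Hardness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the task of bounding $P_{XY}(E)$ knowing only the channel $P_{Y|X}$ and that $P_XP_Y(E)\le q$. In learning, the channel is the algorithm, $E$ is a large generalization error, and the data distribution is unknown. Maximal leakage gives an easily computed bound of this kind. We determine how close, in the worst case, a bound can come to the optimal one, $\Psi$, if it must be computed in polynomial time from the transition matrix of a finite channel with $k$ inputs. A linear programming bound is at most a constant times $\min\{k^{1/3}\Psi,\ q^{-1/5}\Psi,\ \Psi^{2/3}\}$, and none of the three exponents can be improved unless P = NP. In the same model and assuming P ≠ NP, we find, to first order in $\log k$, the best additive error for approximating $\sup_{P_X}D_\gamma(P_{XY}\|P_XP_Y)$ at every rational Rényi order $\gamma>1$. At order 2, maximal leakage attains it.

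## I. Introduction

A learning algorithm whose output $Y$ depends weakly on its data $X$ cannot overfit much. Dwork *et al.* [1] quantified this with max-information, and Russo and Zou [2], Xu and Raginsky [3], and Bassily *et al.* [4] did so with mutual information. Issa, Esposito and Gastpar [5] studied the underlying problem of passing from $P_XP_Y(E)$ to $P_{XY}(E)$, and gave bounds in terms of four dependence measures. These were extended to Rényi and $f$-divergences in [6]. Liu, Fan and Gündüz [7] recently derived the best such inequality for a given $f$-divergence.

Two of the measures in [5], maximal leakage $\mathcal L$ and $J_\infty$ [8], can be evaluated without knowing $P_X$. Their bounds in [5], however, assume that *every* section $E_y=\{x:(x,y)\in E\}$ has small probability, whereas $P_XP_Y(E)\le q$ controls only the average section. Under the average assumption, one has $P_{XY}(E)\le\sqrt{qe^{\mathcal L}}$ by way of the $\chi^2$-divergence [6], [8]. This can be far from the smallest bound $\Psi$ that the channel and $q$ permit. We ask how much of the gap can be closed by any bound that remains efficiently computable.

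We answer this for finite channels given by their transition matrices, in the worst case over all input distributions and events. With $k$ inputs, a new polynomial-time bound is $O(\min\{k^{1/3}\Psi,\ q^{-1/5}\Psi,\ \Psi^{2/3}\})$. Unless P = NP, each exponent is optimal, whatever dependence measure or form of inequality is used. We then turn to the option, mentioned in [6], of maximizing a divergence over $P_X$. Maximal leakage exceeds the maximum of $\log(1+\chi^2)$ by at most $\frac12\log k$, and we show that it is NP-hard to improve the coefficient $\frac12$. We also find the corresponding coefficient for every rational Rényi order above 1.

The closest earlier work concerns channel coding. Under the assumption on every section, the optimal bound for randomized events is Matthews' linear program [9] for the meta-converse of Polyanskiy, Poor and Verdú [10]. Barman and Fawzi [11] showed that this program approximates the success probability of the best code within a factor $1-1/e$, and that a better factor is NP-hard. Our bound adds one constraint to this program and needs a different rounding. Our lower bounds use the hardness of independent set [12], [13] and an idea of Motzkin and Straus [14]. We know of no earlier approximation or hardness results for $\Psi$ or for the maximized Rényi divergence.

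## II. Main Results

Let $W(y|x)=P_{Y|X}(y|x)$ be a channel on finite alphabets with $k=|\mathcal X|\ge2$. Logarithms are natural, and $\delta_x$ is the point mass at $x$. For $q\in(0,1]$, define
$$\Psi_W(q)=\sup\{P_{XY}(E):\ P_XP_Y(E)\le q\},$$
where the supremum is over all $P_X$ and all $E\subseteq\mathcal X\times\mathcal Y$. Taking $E=\{x\}\times\mathcal Y$ with $P_X(x)=q$ shows that $\Psi_W(q)\ge q$.

A *channel-only bound* is any function of $(W,q)$ that is at least $\Psi_W(q)$. In computational statements, $W$ and $q$ are rational, and running time is measured in their total bit length.

### A. Linear Programming Bound

Given $\beta\in(0,1]$ and $x_0\in\mathcal X$, let $\Lambda(\beta,x_0)$ be the maximum of $\sum_{x,y}r(x,y)W(y|x)$ over all $r\ge0$ satisfying
$$\sum_x\max_y r(x,y)\le1,\tag{1}$$
$$\sum_x r(x,y)\le q/\beta\quad\text{for all }y,\tag{2}$$
$$\sum_{x,y}r(x,y)W(y|x_0)\le q.\tag{3}$$
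With one extra variable for each $x$, this is a linear program. Set
$$B_W(q)=\min_\beta\Big\{\beta+\max_{x_0}\Lambda(\beta,x_0)\Big\},$$
where $\beta$ ranges over those of $1,\frac12,\frac14,\dots$ that are at least $q/4$. This involves $O(k\log(2/q))$ linear programs, so $B_W(q)$ is computable in polynomial time.

We first note that randomized events gain at most a factor of two.

**Lemma 1.** *If $\phi:\mathcal X\times\mathcal Y\to[0,1]$ satisfies $\mathbf E_{P_XP_Y}[\phi]\le q$ for some $P_X$, then $\mathbf E_{P_{XY}}[\phi]\le2\Psi_W(q)$.*

*Proof:* For fixed $P_X$, maximizing over $\phi$ is a fractional knapsack problem. We may therefore assume that $\phi$ is the indicator of an event plus a value $\theta\in[0,1]$ at one further pair $(x,y)$. The event contributes at most $\Psi_W(q)$. The pair contributes $\lambda W(y|x)$, where $\lambda=\theta P_X(x)$ and $\lambda P_Y(y)\le q$.

If $x$ minimizes $W(y|\cdot)$, then $W(y|x)\le P_Y(y)$, and the pair contributes at most $q\le\Psi_W(q)$. Otherwise, let $x_0$ be a minimizer. Under the input $\lambda\delta_x+(1-\lambda)\delta_{x_0}$, the output $y$ has probability at most $P_Y(y)$. The event $\{(x,y)\}$ then has product probability at most $q$ and joint probability $\lambda W(y|x)$. Hence $\lambda W(y|x)\le\Psi_W(q)$. ∎

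**Theorem 1.** *For every finite channel $W$ and $q\in(0,1]$, the quantities $B=B_W(q)$ and $\Psi=\Psi_W(q)$ satisfy*
$$B\ \ge\ \Psi\ \ge\ \max\left\{\frac{B^{3/2}}{32},\ \frac{B^{2/3}q^{1/3}}{16},\ \frac{B}{16\min\{|\mathcal X|,|\mathcal Y|\}^{1/3}}\right\}.\tag{4}$$
*In particular, $B$ is a channel-only bound, and*
$$B\le\min\{16\,k^{1/3}\Psi,\ \ 22\,q^{-1/5}\Psi,\ \ 11\,\Psi^{2/3}\}.\tag{5}$$

*Proof:* Suppose $P_XP_Y(E)\le q$, and fix $\beta$. By Markov's inequality, the set $H=\{y:P_X(E_y)>q/\beta\}$ has $P_Y(H)\le\beta$. The function
$$r(x,y)=P_X(x)\,\mathbb I\{(x,y)\in E,\ y\notin H\}$$
satisfies (1) and (2). The average of the left side of (3) over $x_0\sim P_X$ is at most $P_XP_Y(E)$, so (3) holds for some $x_0$. Thus $P_{XY}(E)\le\beta+\Lambda(\beta,x_0)$, which proves $\Psi\le B$.

For the other direction, (1) gives $\Lambda\le1$, so $q\le B\le2$. Hence some allowed $\beta$ lies in $(B/4,B/2]$. For this $\beta$, there are an $x_0$ and a feasible $r$ with
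$$\sum_{x,y}r(x,y)W(y|x)\ge B-\beta\ge\beta.$$
Put
$$\alpha=\frac q\beta,\qquad p(x)=\max_yr(x,y),\qquad \bar p=\sum_xp(x),\qquad t(y)=\frac1\alpha\sum_xr(x,y),$$
so that $\bar p\le1$ and $0\le t\le1$.

Let $m=\min\{|\mathcal X|,|\mathcal Y|,B/q\}\ge1$. By (2), $p(x)\le\alpha$ for each $x$, and $\bar p\le\sum_{x,y}r(x,y)\le|\mathcal Y|\alpha$. Also $\bar p\le1\le(B/q)\alpha$. Therefore
$$\bar p\le m\alpha.\tag{6}$$
Define
$$\sigma=\sum_{x,y}p(x)W(y|x)t(y),\qquad \rho=\max\{1,\sigma/\beta\}.$$
Since $\sigma\le1$, we have $\rho\le1/\beta$.

For $\mu\in(0,1]$, consider the input distribution $P_X=\mu p+(1-\mu\bar p)\delta_{x_0}$. Constraint (3) says that $\sum_yt(y)W(y|x_0)\le\beta$, so
$$\mathbf E[t(Y)]\le\mu\sigma+\beta\le\beta(\mu\rho+1).\tag{7}$$
We use two randomized events, both set to zero where $P_X(x)=0$. The first is effective when $\rho$ is small, and the second when $\rho$ is large.

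First, take $\mu=1/(2\sqrt\rho)$ and $\phi(x,y)=\mu r(x,y)/P_X(x)\in[0,1]$. By (7),
$$\mathbf E_{P_XP_Y}[\phi]=\mu\alpha\,\mathbf E[t(Y)]\le q\mu(\mu\rho+1)\le q.$$
Since $\mathbf E_{P_{XY}}[\phi]\ge\mu\beta$, Lemma 1 gives
$$\Psi\ge\frac{\beta}{4\sqrt\rho}.\tag{8}$$

Second, take $\mu=1/(2\max\{m,\rho\})$ and $\phi(x,y)=\mu p(x)t(y)/P_X(x)\in[0,1]$. By (6) and (7),
$$\mathbf E_{P_XP_Y}[\phi]=\mu\bar p\,\mathbf E[t(Y)]\le q\mu m(\mu\rho+1)\le q.$$
Here $\mathbf E_{P_{XY}}[\phi]=\mu\sigma$. If $\rho>1$, then $\sigma=\rho\beta$, and Lemma 1 gives
$$\Psi\ge\frac\beta4\min\{1,\rho/m\}.\tag{9}$$

From (8) and $\rho\le1/\beta$, we get $\Psi\ge\beta^{3/2}/4\ge B^{3/2}/32$. Using (8) when $\rho\le m^{2/3}$ and (9) otherwise, we get
$$\Psi\ge\frac{\beta}{4m^{1/3}}\ge\frac{B}{16m^{1/3}}.$$
This proves (4). The first and third bounds in (5) follow directly. For the second, take the geometric mean of the first two terms of the maximum in (4), with weights $2/5$ and $3/5$. ∎

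#### 1) Comparison with existing bounds

Write
$$\mathcal L=\log\sum_y\max_xW(y|x),\qquad J_\infty=\frac12\sum_y\Big(\max_xW(y|x)-\min_xW(y|x)\Big).$$
If $P_X(E_y)\le\alpha\le\frac12$ for all $y$, Theorems 2 and 3 of [5] bound $P_{XY}(E)$ by $\alpha e^{\mathcal L}$ and by $\alpha(1+2(1-\alpha)J_\infty)$.

Now drop constraint (3) and put $\alpha=q/\beta$. The substitution $r=P_X\phi$ shows that the remaining program is the optimal bound for randomized events whose sections have probability at most $\alpha$. It is the program of [9]. Its value is at most $\alpha e^{\mathcal L}$. By considering $1-\phi$, it is also at most $1-(1-\alpha)\sum_y\min_xW(y|x)$. Averaging these two estimates with weights $1-\alpha$ and $\alpha$ gives the $J_\infty$-bound. So $\Lambda$ never exceeds either bound of [5].

Constraint (3) is essential for Theorem 1. Without it, $\Lambda\ge\min\{q/\beta,1\}$, so the resulting bound is at least $\sqrt q$ on every channel, as is $\sqrt{qe^{\mathcal L}}$. For the binary symmetric channel with crossover probability $1/3$, however, $\Psi_W(q)\le2q$. Those two bounds thus lose a factor of order $q^{-1/2}$ already for $k=2$, where $B_W$ loses only a constant.

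### B. Matching Lower Bound

For a graph $G$, let $\operatorname{ind}(G)$ be its independence number, and let $N[x]$ consist of the vertex $x$ and its neighbors. We use the following theorem of Håstad [12], in the form derandomized by Zuckerman [13].

> For every $\eta\in(0,\frac12)$, it is NP-hard to distinguish $n$-vertex graphs with $\operatorname{ind}(G)\ge n^{1-\eta}$ (*yes-instances*) from those with $\operatorname{ind}(G)\le n^\eta$ (*no-instances*).

We also use a known weighted form of the Caro–Wei inequality (see, e.g., [15]). For every distribution $P$ on the vertices,
$$\sum_{x:P(x)>0}\frac{P(x)}{P(N[x])}\le\operatorname{ind}(G).\tag{10}$$
To see this, draw an infinite i.i.d. sequence from $P$. The vertices that appear before all their neighbors form an independent set, and its expected size is the left side.

Let $G$ have vertex set $\{1,\dots,k\}$. Let $s\ge u>0$ and $0\le w\le u$ satisfy $s+ku\le\frac12$. Define a channel $W_G$ with inputs $\{1,\dots,k\}$ and outputs $\{0,1,\dots,k\}$ as follows. For $y\ge1$,
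$$W_G(y|x)=\begin{cases}s,&y=x,\\ u,&y\text{ is adjacent to }x,\\ w,&\text{otherwise.}\end{cases}$$
The output $0$ takes the remaining probability, which is at least $\frac12$.

**Lemma 2.** *If $q\ge w+s/\operatorname{ind}(G)$, then $\Psi_{W_G}(q)\ge s$. If $w>0$, then for every $q$,*
$$\Psi_{W_G}(q)\le2q+\frac{qu}{w}+s\sqrt{\frac{q\operatorname{ind}(G)}{u}}.\tag{11}$$

*Proof:* Let $P_X$ be uniform on a maximum independent set. The event $\{X=Y\}$ has joint probability $s$ and product probability at most $w+s/\operatorname{ind}(G)$. This proves the first claim.

For the second, take any $P_X$ and $E$ with $P_XP_Y(E)\le q$. The ratio $W_G(y|x)/P_Y(y)$ is at most $2$ when $y=0$, and at most $u/w$ when $y\notin\{0,x\}$. These pairs account for the first two terms of (11).

It remains to consider $A=\{x:(x,x)\in E,\ P_X(x)>0\}$. Since $P_Y(x)\ge uP_X(N[x])$, the Cauchy–Schwarz inequality and (10) give
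$$P_X(A)^2\le\Big(\sum_{x\in A}P_X(x)P_X(N[x])\Big)\Big(\sum_{x\in A}\frac{P_X(x)}{P_X(N[x])}\Big)\le\frac qu\operatorname{ind}(G).$$
The diagonal part of $E$ has joint probability $sP_X(A)$, which gives the last term. ∎

The next theorem shows that the exponents in (5) are optimal. It also shows that the whole trade-off between $B$ and $q$ in (4) is optimal.

**Theorem 2.**

1. *Fix $\epsilon\in(0,\frac15)$ and $C<\infty$. Unless P = NP, no polynomial-time channel-only bound $B'$ satisfies*
$$B'_W(q)\le C\max\big\{k^{1/3-\epsilon}\Psi_W(q),\ \ q^{-1/5+\epsilon}\Psi_W(q),\ \ \Psi_W(q)^{2/3+\epsilon}\big\}\tag{12}$$
*for all $W$ and $q$.*

2. *Fix rationals $0<a<b<1$ and a sufficiently small constant $q_0=q_0(a,b)>0$. Let*
$$\tau(a)=\min\Big\{\frac{3a}2,\ \frac{2a+1}3\Big\}.$$
*Given $W$ and $q\le q_0$, distinguishing $\Psi_W(q)\ge q^a$ from $\Psi_W(q)\le q^b$ is possible in polynomial time if $b>\tau(a)$, and is NP-hard if $b<\tau(a)$.*

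*Proof:* Fix rationals $c>0$ and $\eta\in(0,\frac12)$. Given a graph $G$ on $k$ vertices, choose rationals of $O(\log k)$ bits with
$$s=\Theta(k^{-c}),\qquad u=\Theta\big(\min\{k^{-1},sk^{-1/3}\}\big),\qquad w=s/k,\qquad 2k^\eta w\le q\le4k^\eta w,$$
and with $u\le1/(4k)$. For large $k$, these are valid parameters for $W_G$, and $q\to0$.

On a yes-instance, Lemma 2 gives $\Psi_{W_G}(q)\ge s$. On a no-instance, it gives
$$\Psi_{W_G}(q)=O\Big(k^\eta\big(w+u+s\sqrt{w/u}\big)\Big)=O\Big(k^\eta\max\{s^{3/2},\,sk^{-1/3}\}\Big).\tag{13}$$

For part 1, take $c=2/3$ and $\eta<\epsilon$. Then $s=\Theta(k^{-2/3})$ and $q=\Omega(k^{-5/3})$, and (13) is $O(k^{\eta-1})$. On a no-instance, each of the three terms in (12) is therefore $O(k^{-2/3+\eta-\epsilon})=o(s)$. On a yes-instance, $B'\ge s$. Comparing $B'$ with $s$ separates the two cases for large $k$.

For part 2, suppose first that $b<\tau(a)$. Choose a rational $a'\in(0,a)$ with $b<\tau(a')$, and put $c=a'/(1-a')$. Then $s=\Theta(w^{a'})$. Since $sk^{-1/3}=s^{2/3}w^{1/3}$, the bound (13) becomes $O(k^\eta w^{\tau(a')})$. Recall that $w=\Theta(k^{-1-c})$ and $q=\Theta(k^\eta w)$. For small enough $\eta$ and large $k$, it follows that $\Psi_{W_G}(q)\ge q^a$ on yes-instances and $\Psi_{W_G}(q)\le q^b$ on no-instances.

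Now suppose that $b>\tau(a)$. If $\Psi_W(q)\ge q^a$, then $B_W(q)\ge q^a$. Conversely, if $B_W(q)\ge q^a$, then (4) gives $\Psi_W(q)\ge q^{\tau(a)}/32$, which exceeds $q^b$ for $q\le q_0$. So comparing $B_W(q)$ with $q^a$ solves the problem. ∎

*Remark 1:* Theorem 2 makes no assumption on the form of the bound. It applies, for example, to any inequality of [5]–[7] in $P_XP_Y(E)$, combined with any polynomial-time upper estimate of its dependence measure that is valid for all $P_X$. It also shows what the assumption on every section in [5] buys: under that assumption, the optimal bound for randomized events is a single linear program.

*Remark 2:* Both $\mathcal L$ and $J_\infty$ depend only on the unordered entries of each column of $W$. For bounds with this property, no complexity assumption is needed. Take $k$ even. Let $G_1$ be two disjoint cliques of size $k/2$, and let $G_2$ be $K_{k/2,k/2}$ minus a perfect matching. Both are $(k/2-1)$-regular, so corresponding columns of $W_{G_1}$ and $W_{G_2}$ are permutations of each other, as are corresponding rows. With $s=k^{-2/3}$, $u=1/(4k)$, $w=s/k$ and $q=3w$, Lemma 2 gives
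$$\Psi_{W_{G_1}}(q)=O(1/k),\qquad \Psi_{W_{G_2}}(q)\ge k^{-2/3}.$$
Every such bound therefore loses a factor $\Omega(k^{1/3})$ on $W_{G_1}$.

### C. Maximal Leakage/Rényi Divergence Bounds

For $\gamma>1$, let
$$S(P_X)=\sum_{x,y}P_X(x)W(y|x)^\gamma P_Y(y)^{1-\gamma},$$
where the sum is over pairs of positive joint probability. Then $D_\gamma(P_{XY}\|P_XP_Y)=\frac1{\gamma-1}\log S(P_X)$, and $S\ge1$. Define
$$C_\gamma(W)=\sup_{P_X}D_\gamma(P_{XY}\|P_XP_Y).$$
Call a number $M$ *admissible* for $W$ at order $\gamma$ if
$$P_{XY}(E)\le\big(e^{M}P_XP_Y(E)\big)^{1-1/\gamma}\quad\text{for all }P_X\text{ and }E.\tag{14}$$
By Hölder's inequality, every $M\ge C_\gamma(W)$ is admissible [6]. From now on, implied constants may depend on $\gamma$.

Let $\|W_y\|_{\nu,P}$ be the $L^\nu(P)$ norm of $x\mapsto W(y|x)$. The Sibson capacity of order $\nu\in(1,\infty]$ is
$$K_\nu(W)=\frac1{1-1/\nu}\log\max_P\sum_y\|W_y\|_{\nu,P}.$$
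In particular, $K_\infty=\mathcal L$. For fixed rational $\nu$, the sum is concave in $P$ and lies in $[1,k]$. Standard convex optimization therefore computes $K_\nu$ within an additive constant in polynomial time.

**Theorem 3.** *Fix a rational $\gamma\in(1,2]$, and put $\kappa=1-1/\gamma$ and $\nu=1/(2-\gamma)$. Then*
$$C_\gamma(W)\le K_\nu(W)\le C_\gamma(W)+\kappa\log k.\tag{15}$$
*Unless P = NP, for no $\epsilon>0$ can one compute in polynomial time, for every $W$, an admissible $M$ with*
$$M\le C_\gamma(W)+(\kappa-\epsilon)\log k+O(1).\tag{16}$$
*In particular, $C_2\le\mathcal L\le C_2+\frac12\log k$, and unless P = NP no polynomial-time replacement for maximal leakage in (14) improves the coefficient $\frac12$.*

*Proof:* The first inequality in (15) is known (see [16], and [8] for $\gamma=2$). Hölder's inequality with exponents $1/(\gamma-1)$ and $\nu$ gives
$$\sum_xP_X(x)W(y|x)^\gamma\le P_Y(y)^{\gamma-1}\|W_y\|_{\nu,P_X}.$$
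Hence $S(P_X)\le\sum_y\|W_y\|_{\nu,P_X}$, and it remains to note that $1-1/\nu=\gamma-1$.

For the second inequality, observe that $\nu\ge\gamma$. Given $P$, let $P'=P^{\gamma/\nu}/Z$ on the support of $P$. The normalizing constant satisfies $Z\le k^{1-\gamma/\nu}$. Then
$$\sum_y\|W_y\|_{\nu,P}\overset{(a)}\le Z^{1/\gamma}\sum_y\|W_y\|_{\gamma,P'}\overset{(b)}\le Z^{1/\gamma}S(P')^{1/\gamma}\le k^{(\gamma-1)\kappa}S(P').$$
Here (a) compares the $\ell^\nu$ and $\ell^\gamma$ norms of $x\mapsto P(x)^{1/\nu}W(y|x)$ on the support of $P$, and (b) is Jensen's inequality under the output distribution of $P'$. The last step uses $1/\gamma-1/\nu=(\gamma-1)\kappa$ and $S\ge1$. Taking logarithms proves (15).

For the hardness claim, use $W_G$ with $w=0$, $u=1/(4k)$ and a rational $s=\Theta(k^{-\kappa})$. The event in the first part of Lemma 2 has joint probability $s$ and product probability $s/\operatorname{ind}(G)$. By (14), every admissible $M$ satisfies $e^M\ge s^{1/\kappa-1}\operatorname{ind}(G)$. On a yes-instance, therefore,
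$$M\ge(\kappa-\eta)\log k-O(1).\tag{17}$$

Next we bound $S(P_X)$ for an arbitrary $P_X$. The output $0$ contributes at most $2^{\gamma-1}$. For $y\ge1$, let $n_y=P_X(N[y]\setminus\{y\})$. Since $P_Y(y)\ge un_y$, the pairs $(x,y)$ with $x\ne y$ contribute at most $un_y^{2-\gamma}\le u$, and nothing if $n_y=0$. Their total over $y$ is at most $\frac14$. By Jensen's inequality and (10), the diagonal pairs contribute at most
$$s^\gamma u^{1-\gamma}\sum_{x:P_X(x)>0}\frac{P_X(x)}{P_X(N[x])^{\gamma-1}}\le s^\gamma u^{1-\gamma}\operatorname{ind}(G)^{\gamma-1}.$$
As $s^\gamma u^{1-\gamma}=O(1)$, a no-instance has
$$C_\gamma(W_G)\le\eta\log k+O(1).\tag{18}$$
If $2\eta<\epsilon$, then (17) and (18) show that an admissible $M$ satisfying (16) separates the two cases for large $k$. ∎

*Remark 3:* For $\gamma=2$, all these channels have $\mathcal L=\frac12\log k+O(1)$. It is thus NP-hard to tell whether maximal leakage is nearly the smallest admissible number, or whether an arbitrarily small fixed fraction of it is admissible.

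*Remark 4:* The same channels apply to the approximate max-information of [1], maximized over $P_X$. This is the least $I$ such that $P_{XY}(E)\le e^IP_XP_Y(E)+\xi$ always holds. Take $\xi=s/2$. A yes-instance has $e^I\ge k^{1-\eta}/2$. On a no-instance, (14) and the AM–GM inequality give $e^I\le e^{C_2}/(4\xi)=O(k^{1/2+\eta})$. So, with $\xi$ part of the input, it is NP-hard to compute an upper bound on $I$ with additive error $(\frac12-\epsilon)\log k$.

### D. Rényi Bounds of Order Above Two

Above order two, the optimal coefficient is attained by examining only input distributions supported on two points.

**Theorem 4.** *Fix a rational $\gamma>2$, and put $\kappa=1/(\gamma-1)$. One can compute in polynomial time an $M\in[0,\infty]$ with*
$$C_\gamma(W)\le M\le C_\gamma(W)+\kappa\log k+O(1).$$
*Unless P = NP, $\kappa$ cannot be replaced by a smaller constant, even for channels with positive entries.*

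*Proof:* Delete the outputs that never occur. If $W(y|x_0)=0<W(y|x)$, the input $\lambda\delta_x+(1-\lambda)\delta_{x_0}$ has $S\ge\lambda^{2-\gamma}W(y|x)$. Letting $\lambda\to0$ shows that $C_\gamma=\infty$, and we return $M=\infty$.

Otherwise, let $\omega>0$ be the smallest entry of $W$. For $x\ne x_0$ and $\lambda\in(0,1]$, put
$$T(x,x_0,\lambda)=\lambda\sum_yW(y|x)^\gamma\big(\lambda W(y|x)+(1-\lambda)W(y|x_0)\big)^{1-\gamma},$$
and let $T^*$ be the supremum of $T$. Each value of $T$ is part of the sum $S$ for a two-point input. By convexity of $z\mapsto z^{1-\gamma}$, the terms of $S(P_X)$ with a given $x$ add up to at most $\max_{x_0}T(x,x_0,P_X(x))$. Therefore
$$T^*\le\sup_{P_X}S(P_X)\le kT^*.$$
We have $T=1$ at $\lambda=1$, and $T\le\lambda\omega^{1-\gamma}$ always, so only $\lambda\ge\omega^{\gamma-1}$ matters. Rounding $\lambda$ up to a power of two decreases $T$ by a factor of at most $2^{\gamma-1}$. Polynomially many evaluations thus determine $T^*$ within a constant factor, which proves the first claim.

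For the second claim, let $G$ be a graph on $\{1,\dots,n\}$. Choose a power of two $R=n^{O(1)}$ such that $R^\gamma$ is an integer and $R^{\gamma-2}\ge(2n)^{\gamma-1}$. Take $\mathcal X=\mathcal Y=\{0,\dots,n\}$, and for $j\ge1$ set
$$W(j|x)=R^{-2j(\gamma-1)}g_j(x),\qquad g_j(x)=\begin{cases}R^{2j},&x=j,\\ R^{2x+1},&1\le x<j\text{ and }x\text{ is adjacent to }j,\\ 1,&\text{otherwise.}\end{cases}$$
These entries are positive, have $O(n\log n)$ bits, and are at most $R^{2-\gamma}\le1/(2n)$. The output $0$ takes the remaining probability, which is at least $\frac12$, so it contributes at most $2^{\gamma-1}$ to $S$.

Given $P_X$, let
$$z_j=R^{2j}P_X(j),\qquad Z_j=\sum_xP_X(x)g_j(x)\ge\max\{1,z_j\}.$$
The pair $(j,j)$ contributes
$$d_j=z_jZ_j^{1-\gamma}\le\min\{z_j,\ Z_j^{2-\gamma}\}\le1.$$
Since $g_j(x)\le R^{2j-1}$ for $x\ne j$, the other pairs with output $j$ together contribute at most $R^{1-\gamma}Z_j^{2-\gamma}\le1/n$.

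Suppose that $i<j$ are adjacent and $d_i>1/n$. Then $Z_j\ge Rz_i>R/n$, so $d_j\le(n/R)^{\gamma-2}\le1/n$. Hence $\{j:d_j>1/n\}$ is an independent set, and
$$S(P_X)\le\operatorname{ind}(G)+2+2^{\gamma-1}.$$

Conversely, put mass $R^{-2j}$ on each vertex $j$ of a maximum independent set, and the remaining mass on $0$. Each such $j$ has $z_j=1$ and $Z_j\le2$, so $S\ge2^{1-\gamma}\operatorname{ind}(G)$. We conclude that
$$C_\gamma(W)=\kappa\log\operatorname{ind}(G)+O(1).$$
Since $k=n+1$, an upper bound with additive error $(\kappa-\epsilon)\log k+O(1)$ separates yes-instances from no-instances for large $n$ once $2\eta\kappa<\epsilon$. ∎

*Remark 5:* Assuming P ≠ NP, the optimal coefficient of $\log k$ rises from $0$ to $\frac12$ as $\gamma$ goes from $1$ to $2$. It then jumps to $1$ and decays to $0$ as $\gamma\to\infty$. The two limits match the tractable endpoints, Shannon capacity and the largest log-likelihood ratio of the channel. The jump occurs at the order where the Sibson capacity in Theorem 3 reaches maximal leakage.
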